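# ONE POTENTIAL SUFFICES: A SHORT PROOF OF THE ORTHVMS STATIONARITY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank optimizers save memory by storing adaptive moments in a projected space. OrthVMS also preconditions the orthogonal residual, and its main theorem bounds the average squared gradient norm by five explicit terms. We give a short, self-contained proof of that theorem with the same assumptions, step-size range, and constants. Our starting observation is that the drift term never has to be derived. For large steps, this term already dominates the trivial gradient bound. For all other steps, descent cancels the drift, and two one-step inequalities telescope along every sample path. The argument also shows that the drift term can be deleted whenever the original bound is informative.

## 1 INTRODUCTION

Optimizer states take up much of the memory used to train large language models (LLMs). GaLore (Zhao et al., 2024) shrinks them by running Adam on projected gradients, and Fira (Chen et al., 2025) restores a rescaled copy of what the projection removes. OrthVMS (Anonymous, 2026) gives this residual its own adaptive scale and comes with a finite horizon stationarity theorem.

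The original proof, which is the only one we know, passes through a proposition and five lemmas. It builds a preconditioning operator and measures an update error using the inverse square root of that operator. It then expands the momentum error over the entire history and applies a convolution inequality. Finally, it bounds the momentum and the update uniformly in order to accumulate the *drift*, the error caused by the movement of the iterate. Table 1 lists the steps that we remove.

Table 1: Ingredients of the two proofs of Theorem 1.

| Proof | Operator square roots | History expansion and convolution bound | Uniform momentum and update bounds | Auxiliary results |
|---|---|---|---|---|
| Anonymous (2026) | ✓ | ✓ | ✓ | 6 |
| This paper | ✗ | ✗ | ✗ | 1 |

Shorter arguments are known for ordinary Adam, where descent cancels the drift (Guo et al., 2021). That cancellation needs a step size that shrinks as the momentum parameter approaches one. *The OrthVMS theorem imposes no such restriction.* This raises a question:

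*Can a one-step cancellation prove the theorem over its entire step-size range?*

It can, because the theorem is trivially true at every step size for which the cancellation fails. We contribute the following:

- **A shorter proof at full strength.** A scalar identity, convexity of the squared norm, and one telescoping sum recover every constant. No lemma of the original paper is used.
- **A sharper conclusion.** Whenever the original bound improves on the trivial one, it follows from an almost sure inequality with no drift term.

## 2 RELATED WORK

**Analyses of adaptive momentum.** The closest technique is that of Guo et al. (2021). They complete the square in the preconditioned descent inequality and use the remaining step-length term to cancel the drift in a moving-average recursion of Wang et al. (2017). Potentials that add a tracking error to the objective appear in Li et al. (2021) and, for Adam, in Li et al. (2023, Section 5.3). We borrow these ideas. The result of Guo et al. does not imply Theorem 1, since it requires smaller steps and conditionally centered noise in the moving average. Here the basis can depend on the current sample, so the projected noise need not be centered.

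**Subspace methods with residual updates.** Zmushko et al. (2025) and Yang et al. (2026) analyze subspace momentum combined with a plain gradient step on the complement. Wei et al. (2026) prove convergence for a variant of Fira with delayed residual scales and transported momentum. These guarantees concern different updates. For OrthVMS, the compact momentum error and its separation into noise, gradient change, and basis change are due to Anonymous (2026), who also estimates it pathwise. Our addition is the step-size dichotomy, which lets a single potential replace the accumulated error estimates.

## 3 PRELIMINARIES

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\odot$ for the entrywise product.

Let $f:\mathbb R^{m\times n}\to\mathbb R$ and $1\le r<\min(m,n)$. At step $t$, OrthVMS receives a stochastic gradient $G_t$ at $W_t$ and selects $P_t\in\mathbb R^{m\times r}$ with $P_t^\top P_t=I_r$. We allow any measurable selection, including the original periodic SVD of $G_t$. Fix $\alpha_c,\epsilon>0$ and $\beta_1,\beta_2,\beta_3\in[0,1)$, and put $G_t^f=(I-P_tP_t^\top)G_t$. Starting from zero, the states evolve by

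$$
\begin{aligned}
M_t&=\beta_1M_{t-1}+(1-\beta_1)P_t^\top G_t,\\
V_t&=\beta_2V_{t-1}+(1-\beta_2)(P_t^\top G_t)\odot(P_t^\top G_t),\\
s_{t,j}&=\beta_3s_{t-1,j}+(1-\beta_3)\frac{\|G_t^f[:,j]\|^2}{m-r},\qquad
\sigma_{t,j}=\sqrt{\frac{s_{t,j}}{1-\beta_3^t}}.
\end{aligned}\tag{1}
$$

With fine weight $\gamma_t=\tau_t\alpha_c\sqrt{r/m}$ and constant effective step size $h$, the stabilized update is

$$
D_t[:,j]=\alpha_cP_t\frac{M_t[:,j]}{\sqrt{V_t[:,j]}+\epsilon}+\frac{\gamma_t}{\sigma_{t,j}+\epsilon}G_t^f[:,j],
\qquad W_{t+1}=W_t-hD_t,\tag{2}
$$

where the vector square root and quotient are entrywise. Write $g_t=\nabla f(W_t)$ and $\xi_t=G_t-g_t$.

## 4 METHOD

In an orthonormal basis extending $P_t$, Eq. (2) multiplies each entry of a gradient estimate by a positive number. Descent therefore reduces to a scalar identity, which leaves a spare multiple of $\|D_t\|^2$. The next momentum error is a convex combination of the current error and a new perturbation. The drift part of that perturbation costs another multiple of $\|D_t\|^2$.

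Let $\theta$ be the ratio of this cost to the spare term. If $\theta\le1$, adding the two inequalities removes the drift. If $\theta>1$, there is nothing to prove, because the drift term in the theorem is at least $\theta$ times the trivial bound.

## 5 CONVERGENCE ANALYSIS

Appendix A.1 lists the six original assumptions. They supply the smoothness constant $L$, variance bound $\upsilon^2/\mathsf b$, initial gap $\Delta$, gradient bound $G_{\max}$, and weight bounds $\gamma_\pm$. Abbreviate

$$
\beta=\beta_1,\qquad \kappa=\frac{\beta}{1-\beta},\qquad a=\frac{\alpha_c}{\epsilon},\qquad c=\frac{\gamma_+}{\epsilon}.
$$

In this notation, the constants of Anonymous (2026, Eqs. (B.13) and (B.58)) are

$$
\begin{gathered}
\mu=\min\left\{\frac{\alpha_c}{G_{\max}+\epsilon},\frac{\gamma_-}{G_{\max}/\sqrt{m-r}+\epsilon}\right\},\qquad \nu=\max\{a,c\},\\
C_{\rm init}=\frac{3a^2\beta\kappa G_{\max}^2}{1+\beta},\qquad
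C_{\rm drift}=6a^2\kappa^2L^2(a^2+c^2)G_{\max}^2,\\
C_{\rm basis}=6a^2\kappa^2G_{\max}^2,\qquad C_{\rm noise}=3a^2+c^2.
\end{gathered}\tag{3}
$$

Set $\delta_1=0$, $\delta_t=\|P_t-P_{t-1}\|_2$ for $t\ge2$, and $\mathcal V_T=\sum_{t=1}^T\mathbb E\,\delta_t^2$.

**Theorem 1** (Finite horizon stationarity; Anonymous, 2026)**.** *Let Assumptions 1–6 hold and let $0<h\le(2L\nu)^{-1}$. For every integer $T\ge1$, the iterates of Eqs. (1) and (2) satisfy*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_t)\|^2\le
\frac{2\Delta}{\mu hT}+\frac{C_{\rm init}}{\mu^2T}+\frac{C_{\rm drift}h^2}{\mu^2}
+\frac{C_{\rm basis}\mathcal V_T}{\mu^2T}+\frac{C_{\rm noise}\upsilon^2}{\mu^2\mathsf b}.\tag{4}
$$

The left side never exceeds $G_{\max}^2$. Appendix A contains the complete proof and shows that the drift term can be dropped whenever the right side is below $G_{\max}^2$.

## 6 LIMITATIONS AND FUTURE WORK

Like the original theorem, our result treats one matrix block with bounded stochastic gradients, and its constants deteriorate as $\epsilon\to0$. The noise and basis terms need not vanish as $T$ grows. It would be useful to know whether the modifications of Wei et al. (2026) remove them for OrthVMS.

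## 7 CONCLUSION

Once the step sizes at which it is trivial are set aside, the OrthVMS bound follows from one telescoping inequality. That inequality holds pathwise and contains no drift term.

## A THEORETICAL RESULTS

### A.1 ASSUMPTIONS

The starting point $W_1$ is deterministic. The history $\mathcal H_{t-1}$ preceding the draw of $G_t$ determines $W_t$.

**Assumption 1** (Smoothness)**.** $f$ is differentiable and $\nabla f$ is $L$-Lipschitz, with $L>0$.

**Assumption 2** (Unbiasedness)**.** $\mathbb E[G_t\mid\mathcal H_{t-1}]=g_t$.

**Assumption 3** (Variance)**.** $\mathbb E[\|\xi_t\|^2\mid\mathcal H_{t-1}]\le\upsilon^2/\mathsf b$, where $\mathsf b$ is the minibatch size.

**Assumption 4** (Finite gap)**.** $f_*=\inf f>-\infty$. Put $\Delta=f(W_1)-f_*$.

**Assumption 5** (Gradient bound)**.** $\|G_t\|\le G_{\max}$ almost surely.

**Assumption 6** (Fine weight)**.** $0<\gamma_-\le\gamma_t\le\gamma_+$ almost surely.

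All constants are finite, deterministic, and independent of $t$. Assumptions 2 and 5 and conditional Jensen give $\|g_t\|\le G_{\max}$ almost surely.

### A.2 DESCENT, MOMENTUM, AND THE POTENTIAL

**Proposition A.1** (Pathwise bound without drift)**.** *In the setting of Theorem 1, suppose that $\theta:=6a\nu\kappa^2L^2h^2\le1$. Then, almost surely,*

$$
\mu\sum_{t=1}^T\|g_t\|^2\le\frac{2\Delta}{h}+\frac32a\beta\kappa G_{\max}^2
+\sum_{t=1}^T\Big(3a\kappa^2G_{\max}^2\delta_t^2+(3a+c)\|\xi_t\|^2\Big).\tag{A.1}
$$

*Proof.* Fix a sample path on which the almost sure bounds hold for all $t$, and let $E_t=M_t-P_t^\top g_t$.

**Descent.** Complete $P_t$ to an orthogonal matrix $O=[P_t,Q]$ and set

$$
X=O^\top g_t,\qquad Y=\begin{pmatrix}M_t\\Q^\top G_t\end{pmatrix},\qquad\text{so that}\qquad
Y-X=\begin{pmatrix}E_t\\Q^\top\xi_t\end{pmatrix}.
$$

By Eq. (2), the $(i,j)$ entry of $O^\top D_t$ is $\lambda_{ij}Y_{ij}$, where

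$$
\lambda_{ij}=\frac{\alpha_c}{\sqrt{V_t[i,j]}+\epsilon}\in[\mu,a]\quad(i\le r),\qquad
\lambda_{ij}=\frac{\gamma_t}{\sigma_{t,j}+\epsilon}\in[\mu,c]\quad(i>r).
$$

These ranges hold because induction in Eq. (1) gives $0\le V_t[i,j]\le G_{\max}^2$ and $0\le s_{t,j}\le(1-\beta_3^t)G_{\max}^2/(m-r)$. Sum the scalar identity $2x(\lambda y)=\lambda x^2+(\lambda y)^2/\lambda-\lambda(y-x)^2$ over all entries. Since $O$ is orthogonal and $\lambda_{ij}\le\nu$,

$$
2\langle g_t,D_t\rangle\ge\mu\|g_t\|^2+\frac{\|D_t\|^2}{\nu}-a\|E_t\|^2-c\|\xi_t\|^2.
$$

Smoothness gives $f(W_{t+1})\le f(W_t)-h\langle g_t,D_t\rangle+\frac{Lh^2}{2}\|D_t\|^2$. As $Lh\le1/(2\nu)$, we obtain

$$
\mu\|g_t\|^2+\frac{\|D_t\|^2}{2\nu}\le\frac2h\big(f(W_t)-f(W_{t+1})\big)+a\|E_t\|^2+c\|\xi_t\|^2.\tag{A.2}
$$

**Momentum.** For $t\ge2$, the recursion for $M_t$ reads

$$
E_t=\beta E_{t-1}+(1-\beta)\Big[\kappa P_t^\top(g_{t-1}-g_t)+\kappa(P_{t-1}-P_t)^\top g_{t-1}+P_t^\top\xi_t\Big].
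$$

The three bracketed terms have norms at most $\kappa Lh\|D_{t-1}\|$, $\kappa G_{\max}\delta_t$, and $\|\xi_t\|$. Apply convexity of $\|\cdot\|^2$ to the outer combination and then to the bracket, and multiply by $1/(1-\beta)=1+\kappa$. This gives

$$
(1+\kappa)\|E_t\|^2\le\kappa\|E_{t-1}\|^2+3\kappa^2L^2h^2\|D_{t-1}\|^2+3\kappa^2G_{\max}^2\delta_t^2+3\|\xi_t\|^2.\tag{A.3}
$$

At the first step, $E_1=P_1^\top\big(-\beta g_1+(1-\beta)\xi_1\big)$, so $\|u+v\|^2\le\frac32\|u\|^2+3\|v\|^2$ gives

$$
(1+\kappa)\|E_1\|^2\le\tfrac32\beta\kappa G_{\max}^2+3\|\xi_1\|^2.\tag{A.4}
$$

**Potential.** Define $\Phi_0=2\Delta/h+\frac32a\beta\kappa G_{\max}^2$ and

$$
\Phi_t=\frac2h\big(f(W_{t+1})-f_*\big)+a\kappa\|E_t\|^2+\frac{\|D_t\|^2}{2\nu}\qquad(t\ge1).
$$

Add $a$ times Eq. (A.3) to Eq. (A.2), using Eq. (A.4) instead when $t=1$. The term $a\|E_t\|^2$ cancels, and the coefficient of $\|D_{t-1}\|^2$ is $3a\kappa^2L^2h^2=\theta/(2\nu)\le1/(2\nu)$. Hence, for all $t\ge1$,

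$$
\mu\|g_t\|^2+\Phi_t\le\Phi_{t-1}+3a\kappa^2G_{\max}^2\delta_t^2+(3a+c)\|\xi_t\|^2.
$$

Summing over $t\le T$ and using $\Phi_T\ge0$ proves Eq. (A.1). □

### A.3 PROOF OF THE MAIN THEOREM

*Proof of Theorem 1.* Eq. (3) gives $\mu\le\min\{a,c\}$ and $a^2+c^2\ge\nu^2\ge a\nu$.

If $\theta>1$, then

$$
\frac{C_{\rm drift}h^2}{\mu^2}=\frac{a^2}{\mu^2}\cdot\frac{a^2+c^2}{a\nu}\cdot\theta\,G_{\max}^2\ge G_{\max}^2\ge\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2.
$$

The other four terms of Eq. (4) are nonnegative, so the theorem holds.

If $\theta\le1$, multiply Eq. (A.1) by $\mu$. Since $\mu\le\min\{a,c\}$ and $1+\beta\le2$, the resulting coefficients satisfy

$$
\tfrac32\mu a\beta\kappa G_{\max}^2\le C_{\rm init},\qquad
3\mu a\kappa^2G_{\max}^2\le C_{\rm basis},\qquad
\mu(3a+c)\le C_{\rm noise}.
$$

Take expectations, use $\mathbb E\|\xi_t\|^2\le\upsilon^2/\mathsf b$, and divide by $\mu^2T$. This yields Eq. (4), even without its drift term. □

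If the right side of Eq. (4) is below $G_{\max}^2$, the first case cannot occur. Thus the pathwise bound (A.1) applies in every instance where Theorem 1 improves on the trivial bound.
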